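# Sharp Worst-Case Complexity of Polling with and without Smoothing in ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garmanjani and Vicente showed that direct search, applied to a smoothing function with a decreasing smoothing parameter, reaches accuracy $\epsilon$ in $\mathcal O(|\log\epsilon|\,\epsilon^{-3})$ function evaluations. We determine how far this bound can be improved by methods that only poll, in their main application: the minimization of $\|F\|_1$, for smooth $F$, with Huber smoothing. The dimension is fixed, the smoothing parameter may follow any non-increasing schedule, and the steps tried before the first success are bounded.

If the directions come from a finite set and the step sizes from a geometric grid, the optimal order is $\epsilon^{-3}$, already with two variables. We then consider uniformly random directions, with step sizes chosen in any way before the directions are drawn. Here the answer depends on the number $\kappa$ of components of $F$ that may change sign. With at least six variables, the optimal order is $\epsilon^{-5/2}$ for $\kappa=1$ and $\epsilon^{-3}$ for $\kappa\ge2$. Without smoothing, and with at least $\kappa+4$ variables, it is $\epsilon^{-2-\kappa}$.

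For these methods, smoothing thus provably lowers the power of $1/\epsilon$. Randomization lowers it below 3 only when there is a single kink.

**Keywords:** derivative-free optimization, direct search, smoothing function, worst case complexity, lower bounds, random polling

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\|F(x)\|_1=\sum_{i=1}^m|F_i(x)|,$$

where the residuals $F_i$ are smooth, possibly non-convex, and given without derivatives. Garmanjani and Vicente [8] proposed to apply direct search, for decreasing values of $\mu$, to the smoothing function

$$\tilde f(x,\mu)=\sum_{i=1}^m\tilde s(F_i(x),\mu),\qquad \tilde s(r,\mu)=\begin{cases} r^2/\mu+\mu/4 & \text{if } |r|\le\mu/2,\\ |r| & \text{otherwise.}\end{cases}$$

They proved that $\mathcal O(|\log\epsilon|\,\epsilon^{-3})$ evaluations suffice to obtain

$$0<\mu\le\epsilon,\qquad \|\nabla\tilde f(x,\mu)\|\le\epsilon. \tag{1}$$

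This is one power of $1/\epsilon$ more than in the smooth case [16]. Their analysis leaves open whether the extra power is really paid, and whether direct search would be slower without smoothing. For the second question they had no bound, even for a smooth function plus $\|Ax-b\|_1$ [8, Sections 3 and 10].

We answer both questions for two broad classes of polling methods. We set $\tilde s(r,0)=|r|$, so that $\mu=0$ means no smoothing, and use a criterion that makes sense in both cases.

**Definition 1.1** *A vector $\lambda\in[-1,1]^m$ is admissible at $x$ if $\lambda_i=\operatorname{sign}F_i(x)$ whenever $|F_i(x)|>\epsilon$. The point $x$ is $\epsilon$-critical if $\|\sum_i\lambda_i\nabla F_i(x)\|\le\epsilon$ for some admissible $\lambda$.*

For $\epsilon=0$ this is Clarke stationarity. A point satisfying (1) is $\epsilon$-critical, with $\lambda_i=\tilde s'(F_i(x),\mu)$. Hence our lower bounds also apply to (1).

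**Assumption 1.1** *Each $\nabla F_i$ is Lipschitz continuous with constant $L_i$. For some $L\ge1$ and $1\le\kappa\le m$, one has $\sum_iL_i\le L$, $f(x_0)\le L$, $\|\nabla F_i\|\le L$ for $i\le\kappa$, and $F_i\ge0$ for $i>\kappa$.*

Only the first $\kappa$ residuals can produce kinks, and $\kappa=m$ is allowed. The table gives the optimal worst case order of the number of evaluations needed to reach an $\epsilon$-critical point, for fixed $L\ge5$ and $m\ge\kappa+3$. The two classes of methods are defined in Section 2.

| Polling | Without smoothing | With smoothing |
|---|---|---|
| Pattern | may never move | $\epsilon^{-3}$ ($n\ge2$) |
| Random, $\kappa=1$ | $\epsilon^{-3}$ ($n\ge5$) | $\epsilon^{-5/2}$ ($n\ge5$) |
| Random, $\kappa\ge2$ | $\epsilon^{-2-\kappa}$ ($n\ge\kappa+4$) | $\epsilon^{-3}$ ($n\ge6$) |

The orders in the last column are also attained for criterion (1). The lower bounds hold even if step sizes, thresholds, polling order and smoothing schedule are chosen with full knowledge of $F$. The upper bounds are attained with a constant smoothing parameter. So, for these classes, the progressive reduction of $\mu$ discussed in [8, Section 6] gives no gain in the worst case order.

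Section 2 defines the methods and reviews what is known. Section 3 constructs the hard functions. The lower bounds are proved in Section 4 for pattern polling and in Section 5 for random polling. Section 6 contains the matching random methods, and Section 7 lists what remains open.

Norms without a subscript are Euclidean. The positive constants $c$, $C$ and those in $\mathcal O(\cdot)$ may depend on $n$, $m$, $L$ and the fixed parameters of a method. They do not depend on $\epsilon$, on the smoothing parameters or on the particular $F$. Unlike [8], we do not track the dependence on $n$.

## 2 Polling methods and their known complexity

The following scheme includes the smoothing direct-search method [8, Algorithm 4.1] with an empty search step, once its inner iterations are numbered consecutively.

**Algorithm 2.1 (Polling method)**

**Initialization.** Choose $x_0$, a cap $\xi\in[0,+\infty]$ on the smoothing parameter, and $\ell\ge1$.

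**For** $j=0,1,2,\ldots$

1. **Choice of parameters:** Choose a finite $\mu_j\in[0,\xi]$, with $\mu_j\le\mu_{j-1}$ if $j\ge1$. Choose a threshold $\rho_j\ge0$ and a finite set $S_j$ of nonzero trial steps. If no iteration has yet been successful, these steps must have norm at most $\ell$.
2. **Poll step:** If some $s\in S_j$ satisfies $\tilde f(x_j+s,\mu_j)<\tilde f(x_j,\mu_j)-\rho_j$, declare the iteration successful and set $x_{j+1}=x_j+s$ for any one such $s$. Otherwise set $x_{j+1}=x_j$.

The scheme allows simple or sufficient decrease, and opportunistic or complete polling. The bound $\ell$ is automatic when the directions are bounded and the step size grows only after a success. We consider two ways of generating the steps.

**Assumption 2.1 (Pattern polling)** *There are a finite set $D$ of nonzero vectors and $\tau>1$ such that $S_j\subseteq\{\tau^kd:\ k\in\mathbb Z,\ d\in D\}$ for all $j$.*

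This is the poll step of generalized pattern search [1]. It covers, for example, coordinate search with halving and doubling of the step size.

**Assumption 2.2 (Random polling)** *There are constants $N$ and $\nu\ge1$ such that $S_j=\{s_{j,1},\dots,s_{j,N}\}$ has the following property. Let $\mathcal H_j$ be the history before the directions of iteration $j$ are drawn. It includes $\mu_j$, $\rho_j$ and lengths $\alpha_{j,i}>0$ with $\max_i\alpha_{j,i}\le\nu\min_i\alpha_{j,i}$. Given $\mathcal H_j$, each $s_{j,i}$ is uniformly distributed on the sphere of radius $\alpha_{j,i}$.*

The steps of one iteration need not be independent. Thus we cover the independent and the opposite random directions of [11], and randomly rotated positive spanning sets.

The function $\tilde s(\cdot,\mu)$ is even, convex and 1-Lipschitz. For $\mu>0$ its derivative is $2/\mu$-Lipschitz. For fixed $r$, the function $\tilde s(r,\cdot)$ is non-decreasing and $1/4$-Lipschitz.

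**Lemma 2.1** *Let Assumption 1.1 hold and let $\mu\ge0$. The function $g=\sum_{i>\kappa}\tilde s(F_i,\mu)$ has a Lipschitz gradient with constant $3\sum_{i>\kappa}L_i$. If $\mu>0$, then $\nabla\tilde f(\cdot,\mu)$ is Lipschitz with constant $3L+2\kappa L^2/\mu$.*

**Proof.** For $\mu=0$ we have $g=\sum_{i>\kappa}F_i$. For $\mu>0$, the gradient $\tilde s'(F_i,\mu)\nabla F_i$ is locally Lipschitz. Almost everywhere its derivative has norm at most
$$L_i+(2/\mu)\|\nabla F_i\|^2\,\mathbf 1_{\{|F_i|<\mu/2\}}.$$
For $i\le\kappa$ this is at most $L_i+2L^2/\mu$. For $i>\kappa$, the standard inequality $\|\nabla F_i\|^2\le2L_iF_i$ for non-negative functions bounds it by $3L_i$. ■

The next result is that of [8]. Summing over the outer iterations removes its logarithm.

**Theorem 2.1** *Let Assumption 1.1 hold. Run [8, Algorithm 4.1] with an empty search step, a fixed positive spanning set and exponents $p=3/2$, $q=2$, starting each inner loop from the same step size. Then (1) is reached in $\mathcal O(\epsilon^{-3})$ evaluations.*

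**Proof.** The values of $\tilde f$ along the run are non-negative and never increase, also when $\mu$ is reduced. By the proof of [8, Theorem 6.1], the inner loop with parameter $\mu$ therefore takes $\mathcal O(\mu^{-3})$ iterations. By Lemma 2.1 and [8, Corollary 6.1], it ends with a gradient of norm $\mathcal O(\mu)$. The parameters decrease geometrically, so the total cost until $\mu\le c\epsilon$ is $\mathcal O(\epsilon^{-3})$. ■

We now review the closest work. For smooth functions, slow examples for steepest descent were given in [4], and the factor $n^2$ in the direct-search bound was studied in [6]. Oracle lower bounds of order $\epsilon^{-2}$ are known in high dimension [3, 17] and, recently, in fixed dimension [18]. Kornowski [14] proved a lower bound of order $\delta^{-1}\epsilon^{-3}$ for $(\delta,\epsilon)$-Goldstein stationarity, for zero-respecting methods in growing dimension. Upper bounds for Goldstein stationarity by stochastic direct search appear in [15].

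These results do not give our lower bounds. In fact, methods that build models of $F$ need only $\mathcal O(\epsilon^{-2})$ evaluations for the usual composite criticality measure [5, 7]. Some restriction on the methods is therefore necessary.

Several of our ingredients have precedents. The stalling of a fixed pattern at a kink is classical [13]. Jägersküpper [12] proved lower bounds for isotropic sampling under arbitrary step size rules, concerning the rate of approach to a minimizer. Upper bounds through the volume of the set of improving steps are used in [9]. Gower and Richtárik [10] found that Gaussian directions yield the square root of the condition number for quadratics in two variables, an effect related to our exponent $5/2$. When gradients are available, that exponent also follows from accelerated methods for weakly convex functions [2].

## 3 A valley that opens only for small smoothing parameters

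Our hard functions have a long, gently descending valley whose floor lies on the kinks. A method could cross such a valley quickly while $\mu$ is large. To prevent this, we add two small residuals for which the starting point is a least-squares solution but not an $\ell_1$ solution.

Let $0<\epsilon\le1/(54\ell)$ and put $\mu_*=54\ell\epsilon\le1$. Define $u,v:\mathbb R\to\mathbb R$ by $u(0)=v(0)=0$ and
$$u'(t)=\min\{1,(2-|t|/\ell)_+\},\qquad v'(t)=\min\{1,(1/\epsilon+1-t)_+\}.$$
Then $u(t)=t$ for $|t|\le\ell$, and $|u|\le3\ell/2$. Also $v(t)=t$ for $t\le1/\epsilon$, and $v\le1/\epsilon+1/2$.

Take $x_0=0$. In orthonormal coordinates write $x=(t,y,z)$, with $t\in\mathbb R$, $y\in\mathbb R^q$, $z\in\mathbb R^{n-1-q}$ and $q\ge\kappa$. Set

$$\begin{aligned}
F_i(x)&=y_i\qquad(i\le\kappa),\\
F_{\kappa+1}(x)&=2\epsilon\,(12\ell+u(t)),\\
F_{\kappa+2}(x)&=4\epsilon\,(3\ell-u(t)),\\
F_{\kappa+3}(x)&=4+2\epsilon\,(u(t)-v(t))+\sum_{i=\kappa+1}^q y_i^2.
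\end{aligned}\tag{2}$$

For $0\le\mu\le\mu_*$ define
$$\phi_\mu(t)=\tilde f((t,0,0),\mu)-\tilde f(0,\mu),\qquad h_\mu(y)=\sum_{k=1}^qh_{\mu,k}(y_k),$$
where $h_{\mu,k}(r)=\tilde s(r,\mu)-\mu/4$ for $k\le\kappa$ and $h_{\mu,k}(r)=r^2$ for $k>\kappa$.

**Lemma 3.1** *The function (2) has the following properties.*

*(i) Assumption 1.1 holds with $m=\kappa+3$ and $L=5$.*

*(ii) No point with $t\le1/\epsilon$ is $\epsilon$-critical.*

*(iii) In Algorithm 2.1, every iteration with $\mu_j>\mu_*$ is unsuccessful.*

*(iv) For $\mu\le\mu_*$ one has $\tilde f(x,\mu)-\tilde f(0,\mu)=\phi_\mu(t)+h_\mu(y)$, and $\phi_\mu$ is $8\epsilon$-Lipschitz. Moreover $\phi_0=-2\epsilon v$. As functions of $\mu$, the values $\phi_\mu(t)$ and $h_\mu(y)$ are Lipschitz with constants $1/2$ and $\kappa/4$.*

**Proof.** The last three residuals satisfy
$$21\ell\epsilon\le F_{\kappa+1}\le27\ell\epsilon,\qquad 6\ell\epsilon\le F_{\kappa+2}\le18\ell\epsilon,\qquad F_{\kappa+3}\ge1.$$
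Their sum is $4+36\ell\epsilon-2\epsilon v(t)+\sum_{i>\kappa}y_i^2$.

(i) We have $f(0)=4+36\ell\epsilon\le5$ and $\sum_iL_i\le6\epsilon+2\le5$.

(ii) These three residuals exceed $\epsilon$, so their admissible multipliers equal 1. The $t$-component of $\sum_i\lambda_i\nabla F_i$ is then $-2\epsilon$.

(iii) Let $\mu\ge\mu_*$ and $|t|\le\ell$. Both $F_{\kappa+1}$ and $F_{\kappa+2}$ lie in the quadratic range of $\tilde s$, so
$$\tilde s(F_{\kappa+1},\mu)+\tilde s(F_{\kappa+2},\mu)=\frac\mu2+\frac{\epsilon^2(720\ell^2+20t^2)}{\mu}.$$
Each other residual is, in absolute value, at least its value at the origin. Hence $\tilde f(x,\mu)\ge\tilde f(0,\mu)$. The iterations with $\mu_j>\mu_*$ come first. By induction, each of them polls within distance $\ell$ of the origin and fails.

(iv) Since $F_{\kappa+3}\ge1>\mu/2$, this residual is not smoothed, which gives the splitting. The $t$-derivatives of the last three residuals are bounded by $2\epsilon$, $4\epsilon$ and $2\epsilon$. The bounds in $\mu$ follow from $0\le\partial_\mu\tilde s\le1/4$. ■

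At the points in (ii), a unit step in $t$ also decreases the linearized objective by $2\epsilon$. The lower bounds below therefore hold for the criticality measure of [7] as well. Note too that $f$ is a smooth function plus $\|Ax\|_1$, where $A$ has $\kappa$ rows.

## 4 Worst case complexity of pattern polling

Along the floor of the valley, the distance to the kink cannot be ignored. A method might jump from wall to wall, as in over-relaxation, gaining distance from the kink and hence taking longer steps. We show that a gap in the available step lengths rules this out.

**Theorem 4.1** *Let $n\ge2$, and let $D$, $\tau$ and $\ell$ be given. For every sufficiently small $\epsilon$ there is an $F$ satisfying Assumption 1.1, with $\kappa=1$, $m=4$ and $L=5$, that has the following property. Every run of Algorithm 2.1 under Assumption 2.1 with $\xi>0$ makes at least*
$$\frac{c}{\epsilon^2\min\{\xi,\epsilon\}}\ \ge\ c\,\epsilon^{-3}$$
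*successful iterations before reaching an $\epsilon$-critical point. If $\xi=0$, no iteration is successful.*

**Proof.** Use (2) with $\kappa=q=1$. Choose the coordinates so that every $d\in D$ has a nonzero $y$-component $d_y$. Put
$$\vartheta=\min_{d\in D}\frac{|d_y|}{\|d\|},\qquad \eta=\frac{8\epsilon}{\vartheta},\qquad \bar\mu=\min\{\xi,\mu_*\},$$
and take $\epsilon$ so small that $\eta<1/8$.

By Lemma 3.1(iii), every successful iteration has $\mu_j\le\bar\mu$. If it changes the $y$-coordinate from $y$ to $y'$, then Lemma 3.1(iv) gives
$$h_{\mu_j}(y')-h_{\mu_j}(y)\le\eta\,|y'-y|. \tag{3}$$
For $\xi=0$ and $y=0$ this reads $|y'|\le\eta|y'|$, which is impossible. Assume from now on that $\xi>0$.

Every difference $|y'-y|$ belongs to $\Lambda=\{\tau^k|d_y|:k\in\mathbb Z,\ d\in D\}$. Let $A=4(|D|+1)\eta\bar\mu/(\tau-1)$. The interval $[A,\tau A)$ contains at most $|D|$ points of $\Lambda$. It splits into $|D|+1$ half-open intervals of length $4\eta\bar\mu$, so one of them misses $\Lambda$. Call its midpoint $2Y$. Then
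$$\operatorname{dist}(2Y,\Lambda)\ge2\eta\bar\mu,\qquad \eta\bar\mu<Y\le C\epsilon\bar\mu. \tag{4}$$
For small $\epsilon$ we also have $Y\le\bar\mu/4$.

We claim that all iterates satisfy $|y|\le Y$. Otherwise some successful step has $|y|\le Y<|y'|$. On $(0,\infty)$ one has $h_{\mu_j}'\ge h_{\bar\mu}'$, so (3) remains true with $\bar\mu$ in place of $\mu_j$.

If $|y'|>\bar\mu/2$, then $h_{\bar\mu}(y')\ge|y'|/2$ and $h_{\bar\mu}(y)\le Y^2/\bar\mu\le|y'|/4$. Then (3) gives $1/4\le2\eta$, a contradiction. Hence $|y'|\le\bar\mu/2$, and (3) becomes
$$(|y'|-|y|)(|y'|+|y|)\le\eta\bar\mu\,|y'-y|.$$

- If $yy'\ge0$, this yields $|y'|+|y|\le\eta\bar\mu<Y$, which is false.
- If $yy'<0$, it yields $|y'|-|y|\le\eta\bar\mu$. Then $|y'-y|=|y|+|y'|$ lies within $\eta\bar\mu$ of $2Y$, contradicting (4).

The claim follows. Each successful step thus has norm at most $2Y/\vartheta\le C\epsilon\bar\mu$. By Lemma 3.1(ii), the iterates must travel a distance of at least $1/\epsilon$. Since $\bar\mu\le54\ell\min\{\xi,\epsilon\}$, the bound follows. ■

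When the step size factors are integer powers of $\tau$, the method in Theorem 2.1 satisfies Assumption 2.1. Its worst case order is therefore exactly $\epsilon^{-3}$. No other forcing function, inner stopping rule, polling order or non-increasing smoothing schedule lowers it.

## 5 Worst case complexity of random polling

Random steps have no gaps in their $y$-components, so a different argument is needed. Define
$$\kappa'=\min\{\kappa,2\},\qquad T(\epsilon,\mu)=\epsilon^{-2}\min\{\mu^{-\kappa'/2},\ \epsilon^{-\kappa}\},$$
with $T(\epsilon,0)=\epsilon^{-2-\kappa}$. We use (2) with $q=n-2\ge\kappa+2$, and follow the potential
$$V(x,\mu)=h_\mu(y)-\phi_\mu(t).$$
It counts both the progress along the valley and the height above its floor. The next lemma shows that, in expectation, extra progress must be paid for with height.

**Lemma 5.1** *Let $n\ge\kappa+4$ and let Assumption 2.2 hold. At an iteration with $\mu_j\le\mu_*$,*
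$$\mathbb E\,[\,V(x_{j+1},\mu_j)-V(x_j,\mu_j)\mid\mathcal H_j\,]\le\frac{C}{T(\epsilon,\mu_j)}.$$

**Proof.** Condition on $\mathcal H_j$, drop the index $j$, and write $\Delta V$ for the increment. Let $w_i$ be the $y$-component of the step $s_i$. A uniform point on a sphere in $\mathbb R^n$ projects to a uniform point in the ball of the same radius in $\mathbb R^{n-2}$. So $w_i$ is uniform in the ball $B_i\subset\mathbb R^q$ of radius $\alpha_i$. Put
$$\alpha=\max_i\alpha_i,\qquad\delta=8\epsilon\alpha,\qquad\chi(w)=h_\mu(y+w)-h_\mu(y).$$
The function $\chi$ is convex and $\chi(0)=0$.

By Lemma 3.1(iv), the step $s_i$ changes each of $\tilde f$ and $V$ by an amount within $\delta$ of $\chi(w_i)$. An accepted step therefore has $\chi(w_i)<\delta-\rho$ and $\Delta V\le2\delta-\rho$. If $\rho\ge2\delta$ there is nothing to prove, so assume $\rho<2\delta$. With $|\cdot|$ denoting volume, let
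$$A_i=\{w\in B_i:\chi(w)\le\delta\},\qquad p=\max_i\frac{|A_i|}{|B_i|}.$$
Only a step with $w_i\in A_i$ can be accepted. Let $w_*$ minimize $\chi$ over $\|w\|\le\alpha/\nu$, so that $w_*\in B_i$ for all $i$. Put $H=-\chi(w_*)\ge0$ and $\theta=1/(2qN)$.

*Case 1: $\theta H\ge5\delta$.* The set $A_i'=(1-\theta)A_i+\theta w_*$ lies in $B_i$, and by convexity $\chi\le\delta-\theta H\le-4\delta$ on it. Thus $A_i'\subseteq A_i$ and
$$|A_i\setminus A_i'|=(1-(1-\theta)^q)|A_i|\le q\theta|A_i|.$$
Let $\mathcal E$ be the event that $w_i\in A_i\setminus A_i'$ for some $i$. Then $\mathbb P(\mathcal E)\le Nq\theta p=p/2$. Let $\mathcal G$ be the event that $w_i\in A_i$ for some $i$ and $\mathcal E$ does not occur. Then $\mathbb P(\mathcal G)\ge p/2$.

On $\mathcal G$, some step decreases $\tilde f$ by at least $3\delta>\rho$, so the iteration is successful. Whichever step $s_i$ is accepted, it has $w_i\in A_i'$, and hence $\Delta V\le-3\delta$. On $\mathcal E$ we have $\Delta V\le2\delta$. Outside both events the iteration fails. Therefore
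$$\mathbb E\,\Delta V\le2\delta\,\frac p2-3\delta\,\frac p2\le0.$$

*Case 2: $\theta H<5\delta$.* Here we show that success is unlikely. Convexity gives $\chi(w/\nu)\le\chi(w)/\nu$, and so
$$\chi(w)\ge-K\delta\quad\text{for }\|w\|\le\alpha,\qquad K=10qN\nu. \tag{5}$$
Let $e_k$ be the $k$th coordinate vector of $\mathbb R^q$. Take $w\in A_i$ and let $r$ be its $k$th coordinate. Since $\chi$ is separable, (5) gives
$$\chi(re_k)=\chi(w)-\chi(w-re_k)\le(K+1)\delta.$$
Hence $A_i\subseteq\prod_kI_k$, where $I_k=\{r\in[-\alpha,\alpha]:\chi(re_k)\le(K+1)\delta\}$ is an interval. By (5), the function $h_{\mu,k}$ varies by at most $(2K+1)\delta$ on $y_k+I_k$.

At least half of $y_k+I_k$ lies on one side of the origin. Since $h_{\mu,k}$ is even, convex and zero at the origin, it varies there by at least $h_{\mu,k}(|I_k|/2)$. Thus
$$h_{\mu,k}(|I_k|/2)\le C\epsilon\alpha.$$
For $k>\kappa$ this gives $|I_k|\le C\sqrt{\epsilon\alpha}$. For $k\le\kappa$, the value $h_{\mu,k}(r)$ either equals $r^2/\mu$ or is at least $|r|/2$, so $|I_k|\le C\max\{\sqrt{\mu\epsilon\alpha},\epsilon\alpha\}$. We also have $|I_k|\le2\alpha$ and $|B_i|\ge c\alpha^q$. As at least two indices exceed $\kappa$, we obtain
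$$\mathbb E\,\Delta V\le2\delta Np\le C\epsilon\alpha\,\min\Big\{1,\frac\epsilon\alpha\Big\}\left[\min\Big\{1,\frac{\mu\epsilon}{\alpha}\Big\}^{\kappa/2}+\epsilon^\kappa\right].$$

Replacing the exponent $\kappa/2$ by $\kappa'/2$ can only increase this bound. With $\sigma=\alpha/\epsilon$, it is then at most
$$C\epsilon^2\min\{\sigma,1\}\left[(\mu/\sigma)^{\kappa'/2}+\epsilon^\kappa\right]\le C\epsilon^2\big(\mu^{\kappa'/2}+\epsilon^\kappa\big),$$
because $\min\{\sigma,1\}\le\sigma^{\kappa'/2}$. This proves the lemma. ■

**Theorem 5.1** *Let $n\ge\kappa+4$, and let $N$, $\nu$ and $\ell$ be given. For every sufficiently small $\epsilon$ there is an $F$ satisfying Assumption 1.1, with $m=\kappa+3$ and $L=5$, that has the following property. For every instance of Algorithm 2.1 under Assumption 2.2, with probability at least $1/2$, all iterates $x_j$ with*
$$j\le c\,T(\epsilon,\min\{\xi,\epsilon\})$$
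*are at distance at least $1/(2\epsilon)$ from every $\epsilon$-critical point.*

**Proof.** Put $\bar\mu=\min\{\xi,\mu_*\}$ and $\hat\mu_j=\min\{\mu_j,\mu_*\}$, and define
$$X_j=V(x_j,\hat\mu_j)+\kappa(\hat\mu_j+\bar\mu).$$
By Lemma 3.1(iv), $V$ is $\kappa$-Lipschitz in $\mu$. A reduction of the smoothing parameter therefore does not increase $X_j$. Lemmas 3.1(iii) and 5.1 now give
$$X_0\le2\kappa\bar\mu,\qquad\mathbb E[X_{j+1}-X_j\mid\mathcal H_j]\le C/T(\epsilon,\bar\mu).$$

Next we check that $X_j\ge0$. The function $U=h_\mu+\phi_\mu$ is zero at the start, does not increase at a poll step, and is $\kappa$-Lipschitz in $\mu$. Hence $U(x_j,\hat\mu_j)\le\kappa\bar\mu$, and $V=2h_\mu-U\ge-\kappa\bar\mu$ along the run.

Let $J_*$ be the first index with $t_j\ge1/(2\epsilon)$. At that index,
$$X_j\ge-\phi_{\hat\mu_j}(t_j)\ge2\epsilon v(t_j)-\hat\mu_j/2\ge1/2.$$
Stopping at $\min\{J_*,J\}$ and applying Markov's inequality yields
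$$\mathbb P(J_*\le J)\le4\kappa\bar\mu+2CJ/T(\epsilon,\bar\mu).$$
Since $\bar\mu\le54\ell\min\{\xi,\epsilon\}$, the right side is at most $1/2$ when $\epsilon$ is small and $J\le c\,T(\epsilon,\min\{\xi,\epsilon\})$. Lemma 3.1(ii) completes the proof. ■

Taking $\xi=0$ gives the order $\epsilon^{-2-\kappa}$. Taking $\xi=+\infty$ gives $\epsilon^{-5/2}$ for $\kappa=1$ and $\epsilon^{-3}$ for $\kappa=2$. Adding zero residuals turns each example into one with larger $\kappa$ or $m$, so $n\ge6$ suffices for the order $\epsilon^{-3}$ whenever $\kappa\ge2$. The restriction on the steps before the first success was needed only for $\xi>\mu_*$.

## 6 Methods attaining the lower bounds

Throughout this section, Assumption 1.1 holds and $0\le\mu\le\epsilon\le1$. We use Algorithm 2.1 with $\mu_j=\mu$, $\rho_j=0$ and one trial step per iteration, drawn uniformly from a ball centered at the origin. Drawing its length first shows that Assumption 2.2 holds.

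At the current point $x$, let $a_i=\nabla F_i(x)$ and $b=\nabla g(x)$, with $g$ as in Lemma 2.1. The convex function
$$M(s)=b^\top s+\sum_{i\le\kappa}\big[\tilde s(F_i(x)+a_i^\top s,\mu)-\tilde s(F_i(x),\mu)\big]$$
is used only in the analysis. Since $\tilde s$ is 1-Lipschitz, Lemma 2.1 gives
$$\tilde f(x+s,\mu)-\tilde f(x,\mu)\le M(s)+2L\|s\|^2. \tag{6}$$
Put $R=\epsilon/(64L)$. The next lemma turns one good step into a set of good steps.

**Lemma 6.1** *Suppose that $\|s_0\|\le R/2$ and $M(s_0)\le-\epsilon R/8$. Then a uniform step in the ball of radius $R$ decreases $\tilde f$ by at least $\epsilon R/16$, with probability at least $c\max\{\sqrt\mu,\epsilon\}^\kappa$.*

**Proof.** Choose $\zeta\in\partial M(s_0)$. For every $w$,
$$M(s_0+w)\le M(s_0)+\zeta^\top w+\sum_{i\le\kappa}\min\{(a_i^\top w)^2/\mu,\ 2|a_i^\top w|\},$$
where the first entry of the minimum is omitted if $\mu=0$. The sum is at most $\epsilon R/32$ on the set
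$$W=\Big\{w:\ \|w\|\le\frac R2,\quad|a_i^\top w|\le\max\Big\{\sqrt{\frac{\mu\epsilon R}{32\kappa}},\ \frac{\epsilon R}{64\kappa}\Big\}\ \text{ for } i\le\kappa\Big\}.$$
Choose an orthonormal basis adapted to the span of $a_1,\dots,a_\kappa$. In this basis $W$ contains a box with at most $\kappa$ sides of length $cR\max\{\sqrt\mu,\epsilon\}$ and all other sides of length $cR$.

By symmetry, $\zeta^\top w\le0$ on at least half of $W$. For such $w$ we have $\|s_0+w\|\le R$, and (6) bounds the change in $\tilde f$ by $\epsilon R\,(-\tfrac18+\tfrac1{32}+\tfrac1{32})=-\epsilon R/16$. ■

**Theorem 6.1** *Let Assumption 1.1 hold and let $0\le\mu\le\epsilon\le1$.*

*(i) With radius $R$, the expected number of iterations before an $\epsilon$-critical iterate is $\mathcal O(\epsilon^{-2}\min\{\mu^{-\kappa/2},\epsilon^{-\kappa}\})$.*

*(ii) If $\mu>0$, then with radius $r=\epsilon/(6L+4\kappa L^2/\mu)$, the expected number of iterations before an iterate satisfies (1) is $\mathcal O(\epsilon^{-2}\mu^{-1})$.*

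*The better of these two bounds is $\mathcal O(T(\epsilon,\mu))$.*

**Proof.** The total decrease of $\tilde f$ is at most $\tilde f(x_0,\mu)\le L+m/4$. It therefore suffices to bound from below the expected decrease at each iteration before termination.

(i) Suppose that $x$ is not $\epsilon$-critical. The set $Z=\{\sum_i\lambda_i\nabla F_i(x):\lambda\text{ admissible}\}$ is compact, convex and at distance more than $\epsilon$ from the origin. So there is a unit vector $e$ with $\zeta^\top e<-\epsilon$ for all $\zeta\in Z$. Put $s_0=Re/2$.

For $i\le\kappa$ we have $|a_i^\top s_0|\le\epsilon/2$. If $|F_i(x)|>\epsilon$, then $F_i(x)+a_i^\top s_0$ has the sign of $F_i(x)$ and absolute value above $\mu/2$. The multipliers that make up $b$ are admissible too. Hence $\partial M(s_0)\subseteq Z$. For $\zeta\in\partial M(s_0)$, convexity gives
$$M(s_0)\le\zeta^\top s_0\le-\epsilon R/2.$$
By Lemma 6.1, the expected decrease is at least $c\epsilon^2\max\{\sqrt\mu,\epsilon\}^\kappa$.

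(ii) If $\|\nabla\tilde f(x,\mu)\|>\epsilon$, then $\nabla\tilde f(x,\mu)^\top s\le-\epsilon r/2$ with probability at least $c$. By Lemma 2.1, such a step decreases $\tilde f$ by at least $\epsilon r/4\ge c\epsilon^2\mu$. ■

For $n\ge\kappa+4$, Theorems 5.1 and 6.1 show that $T(\epsilon,\min\{\xi,\epsilon\})$ is the optimal order of random polling for every cap $\xi$.

The exponents have a simple explanation. With one kink, a direction is within angle $\sqrt\mu$ of it with probability of order $\sqrt\mu$. Such a direction allows a step as long as in the smooth case, and waiting for one is cheaper than taking $1/\mu$ short steps. With two kinks the probability is of order $\mu$, and the advantage disappears.

It remains to obtain the exponent $5/2$ for the stronger criterion (1). A second radius is enough.

**Theorem 6.2** *Let Assumption 1.1 hold with $\kappa=1$, and let $0<\mu\le\epsilon\le1$. At each iteration use the radius $R$ or the radius $r=R\sqrt\mu$, each with probability $1/2$. Then the expected number of iterations until a trial point satisfies (1) is $\mathcal O(\epsilon^{-2}\mu^{-1/2})$. For $\mu=\epsilon$ this is $\mathcal O(\epsilon^{-5/2})$.*

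**Proof.** Let $e$ be a unit vector parallel to $a_1$, chosen arbitrarily if $a_1=0$. Let $b_\perp$ be the component of $b$ orthogonal to $e$. Then
$$M(s)=b_\perp^\top s+\psi(e^\top s),$$
where $\psi(0)=0$ and $\psi'$ is $2L^2/\mu$-Lipschitz. Each iteration falls into one of three cases.

*Case 1: $\|b_\perp\|\ge\epsilon/4$.* Lemma 6.1 applies with $s_0=-Rb_\perp/(2\|b_\perp\|)$. The expected decrease is at least $c\epsilon^2\sqrt\mu$.

*Case 2: $\|b_\perp\|<\epsilon/4$ and $|\psi'|\ge\epsilon/4$ on $[-r/2,r/2]$.* Changing the sign of $e$ if necessary, assume that $\psi'\le-\epsilon/4$ on this interval. With probability at least $c$, the trial step satisfies
$$\|s\|\le r/2,\qquad e^\top s\ge r/4,\qquad b_\perp^\top s\le0.$$
By (6), it then decreases $\tilde f$ by at least $\epsilon r/16-Lr^2/2\ge\epsilon r/32$. The expected decrease is again at least $c\epsilon^2\sqrt\mu$.

*Case 3: $\|b_\perp\|<\epsilon/4$ and $|\psi'(\beta)|<\epsilon/4$ for some $|\beta|\le r/2$.* For $\|s\|\le r$, Lemma 2.1 and the bound $|F_1(x+s)-F_1(x)-a_1^\top s|\le Lr^2/2$ give
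$$\|\nabla\tilde f(x+s,\mu)-\nabla M(s)\|\le3Lr+L^2r^2/\mu\le\epsilon/4.$$
If also $|e^\top s-\beta|\le\epsilon\mu/(8L^2)$, then $\|\nabla M(s)\|\le3\epsilon/4$, so $x+s$ satisfies (1). This slab contains a fraction at least $c\sqrt\mu$ of the ball of radius $r$.

Since the total decrease is bounded, the expected number of iterations in Cases 1 and 2 is $\mathcal O(\epsilon^{-2}\mu^{-1/2})$. The expected number in Case 3, up to the first trial point satisfying (1), is $\mathcal O(\mu^{-1/2})$. ■

The trial steps of this method have norm less than 1. For $n\ge5$, the distance estimate in Theorem 5.1 therefore shows that its order is optimal among random polling methods with such steps, even when trial points count as outputs.

## 7 Conclusions

For $\ell_1$ problems with Huber smoothing, the extra power of $1/\epsilon$ in [8] is a real cost of polling. Pattern polling pays it with one kink, and random polling pays it with two. In these cases only the logarithm can be removed. Smoothing is nevertheless worthwhile: in the dimensions considered, it lowers the optimal exponent of random polling from $2+\kappa$ to $\min\{2+\kappa/2,\,3\}$. For $\kappa=1$, randomization improves the power of $\epsilon$, whereas its known benefit for smooth functions concerns the power of $n$ [11].

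Our hard functions depend on $\epsilon$, although their constants in Assumption 1.1 do not. The lower bounds do not cover search steps or schedules that increase $\mu$. They also leave out steps that satisfy neither Assumption 2.1 nor Assumption 2.2, such as deterministic dense directions, exact line searches, or finitely many directions with unrestricted step lengths. The optimal dependence on $n$, and the orders for random polling below the stated dimensions, remain open.
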